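# Optimal Consistency–Robustness Trade-offs for the Bahncard Problem and Other Rent-or-Buy Problems with Postponable Purchases

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A confidence parameter lets a learning-augmented algorithm trade its cost under accurate predictions against its worst-case cost. The best trade-off is known for ski rental, where one item is bought once. We show that it is still attainable when purchases repeat, expire, wear out and interact. We consider every online problem with one card type at a fixed price in which adding a card, or postponing a purchase up to the present, never raises the cost of the current request. No convexity is assumed. The class includes the Bahncard problem, multi-instance cloud reservation and capacitated batching.

Each request comes with a prediction of what an optimal solution pays for it. For this prediction model and every discount factor, we determine the exact consistency–robustness frontier of the class, both for deterministic algorithms and for randomized algorithms against an oblivious adversary. The lower bounds already hold for the Bahncard problem. Our guarantees degrade linearly with the prediction error, and a version of them holds when every prediction has its own confidence level.

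## 1. INTRODUCTION

In the Bahncard problem [4], a traveler may pay $C$ for a card that multiplies all ticket prices by $\beta$ for a period of length $T$. Future trips are unknown. Without predictions, the optimal competitive ratio is $2-\beta$ for deterministic algorithms [4] and $e/(e-1+\beta)$ for randomized ones [7]. The problem is often used as a model for cloud reservation and energy management, but those applications have more structure. A user holds many cards at once, capacity decays, and the price of a shortfall need not be linear or convex. Even the linear case does not split into one Bahncard problem per demand level [12]. For example, if cards last two slots and the demands are $1,2,1$, then two cards cover all demand, while covering each level separately takes three.

For ski rental, Purohit et al. [11] used a confidence parameter $\lambda$ to trade consistency against robustness, and the optimal trade-offs are now known [1, 2, 13]. Extensions to repeated purchases have been made one problem at a time. Bamas et al. [2] treat TCP acknowledgment and the Bahncard problem given a predicted solution, and Im et al. [6] treat TCP acknowledgment given predicted arrivals. Zhao et al. [15] predict the total ticket price of the next period, and state consistency $2/(1+\beta)$ and robustness $1/\beta$. Han et al. [5] question parts of that analysis and add a confidence parameter, which sets two purchase thresholds. Their consistency bound $(2-\beta+\lambda)/(1+\beta\lambda)$ exceeds the prediction-free ratio $2-\beta$ for every $\lambda>0$. For multi-instance reservation with a linear tariff, Wang et al. [12] obtain the optimal prediction-free ratios, but we know of no tight trade-off with untrusted predictions. It is natural to ask whether expiry and interaction between purchases make trust in a prediction more expensive.

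In this paper, we show that they do not, provided that purchases are *postponable* and the predicted quantity is the optimal payment for the current request. For the Bahncard problem this prediction is one bit per trip. We give one deterministic and one randomized algorithm for the whole class, with matching lower bounds. For $\beta>0$, the randomized algorithm improves both bounds of [2] on the Bahncard problem itself. Our predictions differ from the one-period totals of [5, 15], and we do not determine the frontier for those. We do show that exact forecasts of the next $w$ periods can replace our predictions in the randomized algorithm, at a loss of a factor $1+(1-\beta)/w$.

## 2. MAIN RESULT

**Problem Formulation.** Requests arrive at times $\tau_1<\tau_2<\cdots$, and their number is finite but unknown. In round $t$, the algorithm sees a function $f_t$ and buys $x_t\in\{0,1,2,\dots\}$ cards at price $C>0$ each. It then pays the *rent* $f_t(x)\ge0$, which depends only on $x_1,\dots,x_t$. A schedule $x$ costs

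$$\mathrm{cost}(x)=C|x|+\sum_t f_t(x),\qquad |x|=\sum_t x_t,$$

and OPT is the minimum cost. Let $p_t=f_t(0)$ be the rent without any card. We call the problem *postponable with discount factor* $\beta\in[0,1)$ if three conditions hold.

- **(A1)** If $x_s+\dots+x_t\ge y_s+\dots+y_t$ for all $s\le t$, then $f_t(x)\le f_t(y)$.
- **(A2)** Request $t$ comes with an integer $L_t\ge1$ such that $f_t$ is at its minimum whenever $x_t\ge L_t$.
- **(A3)** $f_t(x)\ge\beta p_t$ for all $x$.

Condition (A1) is the essential one: more cards and newer cards never hurt. Condition (A3) is void for $\beta=0$. We say that cards have *validity* $T$ if $f_t$ depends only on the cards bought at times in $(\tau_t-T,\tau_t]$. Taking $T=\infty$ imposes no restriction. The class includes the following problems.

- *Bahncard.* The rent is $\beta p_t$ with a valid card and $p_t$ without one. We write $\gamma=C/(1-\beta)$ for the break-even threshold.
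- *Reserved capacity.* A card supplies a nonnegative capacity that is any nonincreasing function of its age. The rent is any nonincreasing function of the total supply that is constant once the current demand is met. This covers the model of [12], as well as tiered tariffs, fixed outage penalties and depreciating equipment.
- *Batching.* In round $t$, $a_t$ jobs arrive. A card is a dispatch that serves the $K$ oldest waiting jobs, and the rent is any monotone function of the set of jobs left waiting. These are the newest $\max_{s\le t}\big(\sum_{i=s}^t(a_i-Kx_i)\big)^+$ jobs, so (A1) holds. Unlimited $K$ covers TCP acknowledgment in slotted time.

**Prediction Model.** With request $t$, the algorithm receives a number $\hat v_t$ that predicts the rent of an optimal schedule in this round. A predicted schedule $\hat x$, as in [2], supplies such numbers through $\hat v_t=f_t(\hat x)$. The errors with respect to a schedule $x$ are

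$$\eta^+(x)=\sum_t\big(f_t(x)-\hat v_t\big)^+,\qquad \eta^-(x)=\sum_t\big(\hat v_t-f_t(x)\big)^+.$$

We clip $\hat v_t$ to $[\min f_t,\,p_t]$, which increases neither error.

An algorithm is *$c$-consistent* if its expected cost is at most $c\cdot\mathrm{OPT}$ whenever both errors vanish for some optimal schedule. It is *$R$-robust* if its expected cost is always at most $R\cdot\mathrm{OPT}$. No additive constant is allowed. The input, including the predictions, does not depend on the algorithm's random choices. As in [5], a smaller confidence parameter $\lambda\in(0,1]$ means more trust.

**Algorithm Design.** The deterministic algorithm balances rent against savings, in the spirit of [3, 9]. It keeps a balance $b\in[0,C)$, initially $0$. In round $t$, let $\varphi(k)$ be its rent if it buys $k$ cards now, and let

$$\psi(v)=\lambda(v-\beta p_t)+(1/\lambda-\lambda)(v-\hat v_t)^+ .$$

It deposits the least $\delta\ge0$ such that

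$$\delta\ge\psi\big(\varphi(\lfloor (b+\delta)/C\rfloor)\big).$$

This $\delta$ exists because the right side is nonincreasing and right-continuous in $\delta$. The algorithm buys $k=\lfloor(b+\delta)/C\rfloor$ cards and keeps the balance $b+\delta-Ck$.

For the Bahncard problem, this rule is a single counter. A trip that arrives without a valid card adds $p_t/\lambda$ if it is predicted to be discounted, and $\lambda p_t$ otherwise. When the counter reaches $\gamma$, the traveler buys a card and resets it. The thresholds $\lambda\gamma$ and $\gamma/\lambda$ of [5, 11] thus become two rates of saving.

The randomized algorithm uses the constants

$$Z=\beta\lambda+(1-\beta)(1-e^{-\lambda}),\qquad c=\frac{\lambda}{Z},\qquad R=\frac{1-\beta+\beta\lambda}{Z},\tag{1}$$

and two functions of $r\in(\beta,1]$:

$$A(r)=\begin{cases}0,& r\le c\beta,\\[2pt] \dfrac{R-c\beta}{R-r},& r>c\beta,\end{cases}\qquad B(r)=\begin{cases}0,& r\le c\beta,\\ 1,& c\beta<r\le R\beta,\\[2pt] \dfrac{c-R\beta}{c-r},& r>R\beta.\end{cases}$$

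The analysis charges the benchmark's cards at rate $A$ for consistency and at rate $B$ for robustness.

The algorithm maintains a *population*, which consists of one schedule for each seed $r\in(\beta,1]$. The population is constant on each of finitely many intervals of seeds. At the start, the algorithm draws one seed uniformly at random, and it makes the purchases of that seed. The population evolves independently of this draw.

In round $t$, let $\varphi_r(k)$ be the rent of seed $r$ if it buys $k\in\{0,\dots,L_t\}$ cards now. For $v\ge\min f_t$, let

$$d_r(v)=\min\{k:\varphi_r(k)\le v\}.$$

Let $V$ be the finite set consisting of $\hat v_t$ and all values $\varphi_r(k)$. A *rule* is a function $k:(\beta,1]\to\{0,\dots,L_t\}$ that is nondecreasing on each interval of the population. The algorithm finds a finitely supported distribution over rules whose expected cost $\Gamma=\mathbb E[Ck(r)+\varphi_r(k(r))]$ satisfies

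$$\Gamma\le Rv+C\,\mathbb E\big[B(r)\min\{k(r),d_r(v)\}\big]\qquad(v\in V),\tag{2}$$

$$\Gamma\le c\hat v_t+\frac{v-\hat v_t}{Z}+C\,\mathbb E\big[A(r)\min\{k(r),d_r(v)\}\big]\qquad(v\in V,\ v\ge\hat v_t).\tag{3}$$

The expectations are over the rule and a uniform seed. The algorithm then samples a rule, and each seed $r$ buys $k(r)$ cards. The main step of the analysis is to show that (2) and (3) can always be met together.

**Theoretical Bound.** The two algorithms have the following guarantees.

**Theorem 1.** *Consider any postponable problem with discount factor $\beta\in[0,1)$, and let $\lambda\in(0,1]$.*

*(a) For every schedule $x$, the randomized algorithm satisfies*

$$\mathbb E[\mathrm{ALG}]\le\min\Big\{R\cdot\mathrm{cost}(x),\ \ c\cdot\mathrm{cost}(x)+\frac{(1-\lambda)\eta^+(x)+\lambda\eta^-(x)}{Z}\Big\}.$$

*In particular, it is $c$-consistent and $R$-robust.*

*(b) For every optimal schedule $x$, the deterministic algorithm satisfies*

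$$\mathrm{ALG}\le\min\Big\{\Big(1+\frac{1-\beta}{\lambda}\Big)\mathrm{OPT},\ \ \big(1+(1-\beta)\lambda\big)\mathrm{OPT}+\Big(\frac1\lambda-\lambda\Big)\big(\eta^+(x)+\eta^-(x)\big)\Big\}.$$

**Theorem 2.** *Consider the Bahncard problem with any $C,T>0$ and $\beta\in[0,1)$, and let $\lambda\in(0,1]$.*

*(a) Every $c$-consistent randomized algorithm has robustness at least $R$.*

*(b) Every $(1+(1-\beta)\lambda)$-consistent deterministic algorithm has robustness at least $1+(1-\beta)/\lambda$.*

*Moreover, with the coefficient of OPT fixed, the coefficient of $\eta^+$ cannot be reduced in either part of Theorem 1. These claims hold even if a complete predicted schedule is given in advance.*

As $\lambda$ grows from $0$ to $1$, each consistency bound increases continuously from $1$, and each robustness bound decreases. They meet at $e/(e-1+\beta)$ in the randomized case and at $2-\beta$ in the deterministic case. The two theorems therefore give the entire frontier. For $\beta=0$, it is the frontier of ski rental.

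For comparison, the Bahncard bounds of [2] assume unit ticket prices and $C\to\infty$. They give robustness $1+(1-\beta)e^{-\lambda}/(1-e^{-\lambda})$, with the same ratio of consistency to robustness as in (1). Our robustness is $1+(1-\beta)e^{-\lambda}/Z$, and $Z>1-e^{-\lambda}$ whenever $\beta>0$.

The analysis works one round at a time, so the confidence may change with every request. A wrong prediction then affects only the bound for its own round and for the benchmark's cards that are valid in that round.

**Theorem 3.** *Consider a postponable problem with validity $T\in(0,\infty]$ in which request $t$ comes with its own $\lambda_t\in(0,1]$. Run either algorithm with $\beta=0$, using $\lambda_t$ in round $t$. Let*

$$(c_t,R_t)=\Big(\frac{\lambda_t}{1-e^{-\lambda_t}},\ \frac1{1-e^{-\lambda_t}}\Big)\quad\text{or}\quad(c_t,R_t)=\Big(1+\lambda_t,\ 1+\frac1{\lambda_t}\Big)$$

*in the randomized and deterministic cases, respectively. For any schedule $x$, put $\rho_t=c_t$ if $\hat v_t=f_t(x)$, and $\rho_t=R_t$ otherwise. Then*

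$$\mathbb E[\mathrm{ALG}]\le\sum_t\rho_tf_t(x)+C\sum_s x_s\max_{t:\ \tau_s\le\tau_t<\tau_s+T}\rho_t .$$

Finally, the predictions can be computed from forecasts with a bounded horizon.

**Corollary 4.** *Consider a postponable problem with discount factor $\beta$ and validity $T<\infty$, and let $w>0$ and $\lambda\in(0,1]$. Suppose that each request comes with a forecast of the times and rent functions of all requests in the next $wT$ time units. There is a randomized algorithm that is $R$-robust and, when the forecasts are exact, has expected cost at most $c\,(1+(1-\beta)/w)\,\mathrm{OPT}$.*

## 3. ANALYSIS

**Backlog.** The analyses in [5, 15] classify how the cards of two schedules overlap. We track a single number instead.

Fix a benchmark schedule $x$ and an online schedule, and maintain a queue of cards of $x$. At the start of round $t$, append the $x_t$ new cards and delete all expired ones. Let $Q$ be the resulting length of the queue. If the online schedule then buys $k$ cards, match $\min\{k,Q\}$ of them to the oldest cards in the queue, and remove those cards.

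**Lemma 5.** *Let $\varphi(k)$ be the online rent in round $t$ after buying $k$ cards. Then $\varphi$ is nonincreasing and $\varphi(Q)\le f_t(x)$.*

*Proof.* Monotonicity follows from (A1). Let $y$ be $x$ with its expired cards deleted, so that $f_t(y)=f_t(x)$. If the online schedule buys $Q$ cards, then every card of $y$ up to round $t$ is matched to a distinct online card bought no earlier. Hence each suffix sum of the online schedule is at least that of $y$, and (A1) applies. ∎

**Charging Rates.** Put $g=\lambda-1+e^{-\lambda}$ and $s=\lambda-\beta(1-\lambda)$. From (1),

$$R-c\beta=\frac{1-\beta}{Z},\qquad R-1=\frac{(1-\beta)e^{-\lambda}}{Z},\qquad R-c=\frac{(1-\beta)(1-\lambda)}{Z},$$

$$c-1=\frac{(1-\beta)g}{Z},\qquad c-R\beta=\frac{(1-\beta)s}{Z},\qquad RZ=1-(\lambda-s).$$

Also, $g/\lambda^2=\int_0^1(1-u)e^{-\lambda u}\,du$ decreases in $\lambda$, so $g\ge\lambda^2/e$. Since $Z>\beta\lambda$, we have $c\beta<1<c\le R$.

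**Lemma 6.** *The functions $A$ and $B$ are nondecreasing, and $B(r)\ge(R-R\beta)/(R-r)$ for $r>c\beta$. For a uniform seed, $\mathbb E[A]=c$ and $\mathbb E[B]\le R$.*

*Proof.* Monotonicity is immediate. Write

$$\frac{R-R\beta}{R-r}=1+\frac{r-R\beta}{R-r}.$$

This is at most $1$ for $r\le R\beta$. For $r>R\beta$, it is at most $1+(r-R\beta)/(c-r)=B(r)$. Next,

$$\mathbb E[A]=\frac{R-c\beta}{1-\beta}\ln\frac{R-c\beta}{R-1}=\frac\lambda Z=c.$$

If $R\beta\ge1$, then $B\le1\le R$. Otherwise $s>g>0$, and

$$\mathbb E[B]=\frac{1}{1-\beta}\Big(\beta(R-c)+(c-R\beta)\ln\frac{c-R\beta}{c-1}\Big)=\frac{(\lambda-s)+s\ln(s/g)}{Z}.$$

It remains to show that $s\ln(s/g)\le1-2(\lambda-s)$. From $\ln y\le y/e$ and $g\ge\lambda^2/e$, we get $s\ln(s/g)\le s^2/\lambda^2$. Moreover, $\lambda\ge s\ge\max\{0,2\lambda-1\}\ge\lambda(2\lambda-1)$. Therefore

$$1-\frac{s^2}{\lambda^2}=(\lambda-s)\,\frac{\lambda+s}{\lambda^2}\ge2(\lambda-s).\qquad∎$$

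**One Round.** We view (2) and (3) as a zero-sum game. A mixed strategy of the adversary is a belief about the benchmark's rent. Against a fixed belief, each seed buys as long as the expected charge for the next card exceeds its price.

Kesselheim et al. [8] also design online algorithms through minimax and beliefs about the optimum, using a prior over whole inputs. Our game concerns one round and one scalar. Averaging over seeds resembles the random-threshold rounding used for prize-collecting problems [14].

**Lemma 7.** *For every population and every request, some finitely supported distribution over rules satisfies (2) and (3).*

*Proof.* We drop the index $t$. Associate with each rule the vector of its violations, that is, left side minus right side, over the finitely many constraints. Up to finitely many seeds, a rule is described by $L$ ordered breakpoints in each interval of the population. The vector depends continuously on these breakpoints. The set of vectors is therefore compact, and so is its convex hull.

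We must show that this hull meets the nonpositive orthant. By the separation theorem, it suffices to find, for every probability distribution on the constraints, one rule whose average violation is at most $0$.

Let $\pi_v$ be the probability of constraint (2) for $v$, and let $\alpha_v$ be that of constraint (3), with $\alpha_v=0$ for $v<\hat v$. For $j\ge1$, define

$$G_r(j)=\sum_{v\in V}\big(\alpha_vA(r)+\pi_vB(r)\big)\,\mathbf 1[d_r(v)\ge j].$$

This is nonincreasing in $j$ and vanishes for $j>L$. Let $k(r)$ be the number of $j\ge1$ with $G_r(j)>1$. This is a rule, because $A$ and $B$ are nondecreasing and $d_r$ is constant on each interval of the population.

*Purchases.* For every seed,

$$k(r)\le\sum_{j=1}^{k(r)}G_r(j)=\sum_{v\in V}\big(\alpha_vA(r)+\pi_vB(r)\big)\min\{k(r),d_r(v)\}.$$

Thus the last terms of (2) and (3) pay for the cards on average. It remains to prove

$$\mathbb E[\varphi_r(k(r))]\le\sum_v\pi_vRv+\sum_v\alpha_v\Big(c\hat v+\frac{v-\hat v}{Z}\Big).\tag{4}$$

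*Rent.* All rents and all elements of $V$ lie in $[\beta p,p]$. We spread the right side of (4) over the levels $\ell\in[\beta p,p]$, by giving each constraint a weight at each level.

- Constraint (2) for $v$ has weight $R$ if $\ell<v$, and $R\beta$ if $\ell\ge v$.
- Constraint (3) for $v$ has weight $c$ if $\ell<\hat v$, weight $R$ if $\hat v\le\ell<v$, and weight $c\beta$ if $\ell\ge v$.

Integrating these weights over $\ell$ and dividing by $1-\beta$ gives $Rv$ and $c\hat v+(v-\hat v)/Z$, respectively. Let $W(\ell)$ be the average weight at level $\ell$ under the given distribution. Then $W(\ell)\ge c\beta\ge\beta$, and the right side of (4) equals $\frac1{1-\beta}\int_{\beta p}^pW(\ell)\,d\ell$.

We claim that

$$\varphi_r(k(r))>\ell\quad\Longrightarrow\quad r\le W(\ell).\tag{5}$$

Put $\alpha=\sum_{v\le\ell}\alpha_v$ and $\pi=\sum_{v\le\ell}\pi_v$. If $\varphi_r(k(r))>\ell$, then $d_r(v)\ge k(r)+1$ for every $v\in V$ with $v\le\ell$. Hence

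$$\alpha A(r)+\pi B(r)\le G_r(k(r)+1)\le1.\tag{6}$$

*Case $\ell\ge\hat v$.* Here $W(\ell)=R-\alpha(R-c\beta)-\pi(R-R\beta)$. If $r\le c\beta$, then $r\le W(\ell)$ at once. Otherwise, (6) and Lemma 6 give $\alpha(R-c\beta)+\pi(R-R\beta)\le R-r$, which says that $r\le W(\ell)$.

*Case $\ell<\hat v$.* Here $W(\ell)\ge(1-\pi)c+\pi R\beta$. If $r\le R\beta$, this is at least $r$, since also $r\le1<c$. Otherwise, (6) gives $\pi(c-R\beta)\le c-r$, and again $r\le W(\ell)$.

This proves (5). Since $r$ is uniform on $(\beta,1]$,

$$\mathbb E[\varphi_r(k(r))]=\beta p+\int_{\beta p}^p\Pr[\varphi_r(k(r))>\ell]\,d\ell\le\beta p+\int_{\beta p}^p\frac{W(\ell)-\beta}{1-\beta}\,d\ell=\frac1{1-\beta}\int_{\beta p}^pW(\ell)\,d\ell .$$

This is (4). ∎

**Proof of Theorem 1(a).** Fix $x$, and keep one backlog queue for each seed. Condition on the population at the start of round $t$. The seed that the algorithm follows is still uniform, so its expected cost in this round is $\Gamma$.

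Let $Q_r$ be the backlog of seed $r$, and put $m_t(r)=\min\{k(r),Q_r\}$ and $u=f_t(x)$. Let $v$ be the largest element of $V$ with $v\le u$. It exists because $\min f_t\in V$ by (A2). By the choice of $v$ and Lemma 5, $d_r(v)=d_r(u)\le Q_r$ for every $r$. Constraint (2) for $v$ gives

$$\Gamma\le Ru+C\,\mathbb E[B(r)\,m_t(r)].\tag{7}$$

Now apply (3) to $v'=\max\{v,\hat v_t\}$. We have $d_r(v')\le Q_r$ and $v'-\hat v_t\le(u-\hat v_t)^+$. Using $c=\lambda/Z$, we obtain

$$\Gamma\le cu+\frac{(1-\lambda)(u-\hat v_t)^++\lambda(\hat v_t-u)^+}{Z}+C\,\mathbb E[A(r)\,m_t(r)].\tag{8}$$

Each card of $x$ leaves each queue at most once. Hence $\sum_tm_t(r)\le|x|$ for every seed and every outcome. Take expectations in (7) and (8) and sum over $t$. By Lemma 6, their last terms add up to at most $RC|x|$ and $cC|x|$, respectively. ∎

**Implementation.** A finite population suffices up to a small loss. Divide $(\beta,1]$ into $M$ equal cells, and replace $A$ and $B$ on each cell by their values at its right end. Inequality (6) for the larger functions implies (6) for the original ones, so Lemma 7 still holds. If the population is constant on cells, so is the rule constructed in its proof.

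The algorithm therefore needs only $M$ schedules. Constraints (2) and (3) are linear in the probabilities that schedule $i$ buys $k$ cards, and each schedule can sample its purchase separately. A round requires $O(ML_t)$ evaluations of $f_t$ and one linear program with $O(ML_t)$ variables and constraints.

The means of $A$ and $B$ grow by at most $A(1)/M=e^\lambda/M$ and $B(1)/M\le\lambda/(gM)$. Both are at most $e/(\lambda M)$. Thus Theorem 1(a) holds with each coefficient of $\mathrm{cost}(x)$ increased by at most $e/(\lambda M)$.

**Proof of Theorem 1(b).** Subtract $\beta p_t$ from $f_t$ and from $\hat v_t$. Both remain nonnegative, the errors do not change, and every schedule becomes cheaper by $F=\beta\sum_tp_t$. In these terms,

$$\psi(v)=\lambda v+(1/\lambda-\lambda)(v-\hat v_t)^+,\qquad \lambda v\le\psi(v)\le v/\lambda .$$

The deposits pay for all cards. So it suffices to bound $\delta+z$ in each round, where $z=\varphi(k)$ is the rent paid. Let $u=f_t(x)$, and let $Q$ be the backlog.

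*Case $b+\delta>CQ$.* Then $k\ge Q$, so $z\le u$ by Lemma 5. If $\delta>0$, every slightly smaller $\delta_0$ still has $b+\delta_0\ge CQ$. The minimality of $\delta$ gives $\delta_0<\psi(\varphi(Q))\le\psi(u)$. Hence $\delta\le\psi(u)$, which also holds if $\delta=0$. Thus $\delta+z\le u+\psi(u)$.

*Case $b+\delta\le CQ$.* We have $\delta\ge\psi(z)\ge\max\{\lambda z,\ z/\lambda-(1/\lambda-\lambda)\hat v_t\}$. Thus $z\le\delta/\lambda$ and $z\le\lambda\delta+(1-\lambda^2)\hat v_t$.

Let $D_t=0$ in the first case and $D_t=\delta$ in the second. Since $1-\lambda^2\le1/\lambda-\lambda$, both cases give

$$\delta+z\le(1+1/\lambda)(u+D_t),\tag{9}$$

$$\delta+z\le(1+\lambda)(u+D_t)+(1/\lambda-\lambda)\,|u-\hat v_t|.\tag{10}$$

We charge $D_t$ to the cards of $x$. In the second case, the deposit fills the interval $[b,b+\delta]\subseteq[0,CQ]$. Charge the part that lies in $[(j-1)C,jC]$ to the $j$-th oldest card in the queue.

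Between rounds, only the oldest card in the queue can carry a charge, and that charge is at most $b$. To check this invariant, note that in the first case the queue is emptied. In the second case, the first $k$ cards leave with a charge of at most $C$ each, and the next card carries at most the new balance. Appending and deleting cards also preserve the invariant. So each card of $x$ is charged at most $C$ in total, and $\sum_tD_t\le C|x|$.

Summing (9) and (10) for an optimal $x$, and returning to the original costs, gives

$$\mathrm{ALG}-F\le(1+1/\lambda)(\mathrm{OPT}-F),$$

$$\mathrm{ALG}-F\le(1+\lambda)(\mathrm{OPT}-F)+(1/\lambda-\lambda)\big(\eta^+(x)+\eta^-(x)\big).$$

Buying nothing costs $\sum_tp_t$, so $F\ge\beta\,\mathrm{OPT}$. Both bounds follow. ∎

**Proof of Theorem 2.** We adapt the ski-rental lower bounds [1, 2, 13] to a discount. Scale prices so that $C=1-\beta$. Fix a large integer $N$ and put $\varepsilon=1/N$. Take an infinite sequence of requests of price $\varepsilon$ within one validity period, and let $\sigma_m$ consist of the first $m$ of them. The predicted schedule always buys at the first request, so $\hat v_t=\beta\varepsilon$.

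- For $m\ge N$, the prediction is correct and $\mathrm{OPT}=1-\beta+\beta m\varepsilon$.
- For $m\le N$, buying nothing is optimal. Then $\mathrm{OPT}=m\varepsilon$, $\eta^+=(1-\beta)m\varepsilon$ and $\eta^-=0$.

Let $R'$ be the supremum of the algorithm's ratio on the instances with $m\le N$, over all $N$. Its robustness is at least $R'$.

*(a)* Let $h_m$ be the expected cost on $\sigma_m$, with $h_0=0$. Let $y_m$ be the probability that no card has been bought by the end of round $m$. Put $\mu_m=\beta+(1-\beta)y_m$ and $\theta=1-\varepsilon$. Then $\mu_0=1$ and

$$h_m-h_{m-1}\ge(1-\beta)(y_{m-1}-y_m)+\varepsilon\mu_m=\mu_{m-1}-\theta\mu_m .$$

Multiply by $\theta^{m-1}$ and sum up to $J=\lfloor\lambda N\rfloor$:

$$\sum_{m=1}^J\varepsilon\theta^{m-1}h_m+\theta^J(h_J+\mu_J)\ge1.$$

The next $N$ requests cost at least $1$ if no card is held after round $J$, and at least $\beta$ otherwise. Hence, by consistency,

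$$h_J+\mu_J\le h_{J+N}\le c(1+\beta J\varepsilon).$$

Substitute this and $h_m\le R'm\varepsilon$, and let $N\to\infty$:

$$R'\big(1-(1+\lambda)e^{-\lambda}\big)+c\,(1+\beta\lambda)e^{-\lambda}\ge1.$$

By (1), equality holds when $R'=R$. The coefficient of $R'$ is positive, so $R'\ge R$.

*(b)* If the algorithm never buys, its consistency is at least $1/\beta\ge2-\beta$, where $1/0=\infty$. Otherwise, let it first buy in round $j$, and put $z=j\varepsilon$. For $m\ge j$, it pays at least $(1-\beta)(1+z-\varepsilon)+\beta m\varepsilon$ on $\sigma_m$.

If $j>N$, the prediction on $\sigma_j$ is correct, and the ratio there is at least

$$\frac{z+(1-\beta)(1-\varepsilon)}{1-\beta+\beta z}\ge2-\beta-\varepsilon.$$

If $j\le N$, the ratio is at least $1+(1-\beta)(z-\varepsilon)$ on $\sigma_N$, and at least $1+(1-\beta)(1-\varepsilon)/z$ on $\sigma_j$.

For $\lambda<1$ and large $N$, the assumed consistency therefore forces $j\le N$ and $z\le\lambda+\varepsilon$. Letting $N\to\infty$ gives $R'\ge1+(1-\beta)/\lambda$. For $\lambda=1$, every case gives robustness at least $2-\beta-\varepsilon$, and we let $\varepsilon\to0$.

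*Error coefficient.* A guarantee with coefficient $c'$ on OPT and $S$ on $\eta^+$ implies $R'\le c'+S(1-\beta)$. In the randomized case, this gives $S\ge(R-c)/(1-\beta)=(1-\lambda)/Z$. In the deterministic case with $\lambda<1$, it gives $S\ge1/\lambda-\lambda$. For $\lambda=1$, the coefficient is already $0$. ∎

**Proof of Theorem 3.** Lemma 7 and inequalities (7)–(10) concern a single round, so they hold with $\lambda_t$ in round $t$.

For the deterministic algorithm, use (10) when $\hat v_t=f_t(x)$ and (9) otherwise. Round $t$ contributes at most $\rho_t(f_t(x)+D_t)$. Each card of $x$ is charged at most $C$, and only while it is valid. This gives the bound.

For the randomized algorithm, use (8) and (7) in the same way. Round $t$ contributes at most

$$\rho_tf_t(x)+C\,\mathbb E[H_t(r)\,m_t(r)],$$

where $H_t$ is the function $A$ or $B$ of that round, and $\mathbb E[H_t]\le\rho_t$. In each queue, a card of $x$ is matched at most once, and only while it is valid. So it contributes at most $C\,\mathbb E[\max_tH_t(r)]$, with the maximum taken over the rounds in its validity period.

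For $\beta=0$, every $H_t$ has the form $a/(a-r)$ with $a>1$, and such functions are ordered pointwise. The maximum is therefore one of the functions $H_t$, and its mean is at most $\max_t\rho_t$ over the same rounds. ∎

**Proof of Corollary 4.** We use randomly shifted planning blocks, as in averaging fixed horizon control [10]. Divide time into blocks of length $wT$ with a uniform random offset. At the first request of each block, compute a cheapest schedule for the forecast requests of that block, starting with no cards. Let $\hat x$ be the concatenation of these plans. Run the randomized algorithm with $\hat v_t=f_t(\hat x)$, using arbitrary predictions if a forecast turns out to be wrong. Conditioned on the offset, Theorem 1(a) gives robustness $R$.

Suppose that the forecasts are exact, and let $x^*$ be optimal. One feasible plan for a block buys again, at its first request, every earlier card of $x^*$ that is valid when the block begins, and then copies $x^*$. By (A1), this plan pays no more rent than $x^*$. Also by (A1), cards left over from earlier plans can only lower the rent of $\hat x$.

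A validity period contains $1/w$ block boundaries in expectation, so

$$\mathbb E[\mathrm{cost}(\hat x)]\le\mathrm{OPT}+C|x^*|/w .$$

The total rent of $x^*$ is at least $\beta\sum_tp_t\ge\beta\,\mathrm{OPT}$, so $C|x^*|\le(1-\beta)\mathrm{OPT}$. Applying Theorem 1(a) with $x=\hat x$ and averaging over the offset completes the proof. ∎
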